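# The Limits of Iteration in Approximate Functional Differencing: Two Probit Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate functional differencing (Dhaene and Weidner 2023) reduces incidental parameter bias by applying a correction $q$ times. We study the remaining bias when $q$ grows with the number of periods $T$. The model is the static panel probit with a standard normal prior, and we take the worst case over distributions of the fixed effects on a bounded interval. For the average treatment effect of never-treated units, at any known non-zero slope, the smallest bias over all $q$ is $\exp(-\Theta(\sqrt T))$. This order is reached at $q\asymp\sqrt T$. Further iteration makes the bias worse, and at $q=\infty$ it is $T^{-7/2+o(1)}$. For the integrated score of a binary regressor whose true slope is zero, the bias falls to $\exp(-\Theta(\sqrt T))$, rises to $\exp(-\Theta(T^{1/3}))$, and only then tends to zero. We also determine how far the iteration can be improved in these two examples. Among corrections given by a polynomial of degree $q$ in the posterior predictive matrix, with residual bounded by one on $[0,1]$, the best bias is $\exp(-\Theta(\sqrt{T\log q}))$ for $T^5\le q\le e^{cT}$.

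**Keywords:** Panel data, incidental parameters, bias correction, functional differencing, lower bounds

**JEL classification code:** C23

## 1 Introduction

Estimators of nonlinear panel models with fixed effects are generally inconsistent when the number of periods $T$ is fixed (Neyman and Scott 1948). Large-$T$ corrections remove the leading terms of the bias (Hahn and Newey 2004; Bonhomme, Jochmans and Weidner 2024). Functional differencing removes all of it, in models that allow this (Bonhomme 2012). Dhaene and Weidner (2023), henceforth DW, connect the two approaches through a correction that can be repeated $q$ times and is built from a matrix $Q$ of posterior predictive probabilities.

Existing work concerns the two ends of this sequence. For fixed $q$, DW conjecture a bias of order $T^{-q-1}$. For $q=\infty$, Beyhum, Dhaene, Pakel and Weidner (2026) show that the bias of average effects is exponentially small in $T$ under regularity conditions. Together these suggest steady progress from polynomial to exponential accuracy, with variance as the main reason to stop.

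We show that this picture can fail in DW's own specification, the probit model with a standard normal prior. We consider the treatment effect of never-treated units at a known non-zero slope, and the score of the slope at a true slope of zero. The fixed effects have an arbitrary distribution on a bounded interval. In both examples the worst-case bias is $\exp(-\Theta(\sqrt T))$ after about $\sqrt T$ iterations and then increases. We obtain the rate of increase, including the constant in the exponent. For the treatment effect, no number of iterations does better than $\exp(-C\sqrt T)$.

We then ask whether other functions of $Q$, which DW propose as alternatives, can do better. We prove a lower bound for every function that is analytic near zero and of controlled size. For bounded polynomials of degree $T^5\le q\le e^{cT}$ the bound is $\exp(-C\sqrt{T\log q})$, and we construct a polynomial that attains this order. Exponential accuracy from such polynomials therefore requires exponential degree.

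The closest mathematical results concern iterated Boolean sums of Bernstein operators (Gonska and Zhou 1994) and the iterated bootstrap in the binomial model (Jiao, Han and Weissman 2018). The latter authors treat a fixed number of iterations and the infinite limit. They ask what happens in between and report irregular behavior in a numerical example. We know of no earlier sharp rates for the DW iteration with growing $q$. The iteration is a form of Landweber's method, and describing its accelerations by residual polynomials is standard (Engl, Hanke and Neubauer 1996). Exponential accuracy for average effects is available by other routes (Chernozhukov, Fernández-Val, Hahn and Newey 2013; Davezies, D'Haultfœuille and Laage 2021), so our lower bounds concern corrections built from $Q$ and are not identification bounds. Our construction uses the error-function filter of spectral methods (Boyd 1996).

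Section 2 introduces the examples and Section 3 explains the main idea. Section 4 treats the DW iteration and Section 5 its alternatives. Section 6 contains further remarks and Section 7 concludes. Proofs are in the appendix.

## 2 Setup

For one representative unit, let
$$Y_t=\mathbb 1(X_t\theta_0+A\ge U_t),\qquad t=1,\dots,T.$$
The $X_t$ are non-random, and the $U_t$ are independent standard normal variables, independent of the fixed effect $A$. Write $f(y\mid\alpha,\theta)$ for the outcome probabilities. The prior for $A$ is standard normal. The true distribution $\pi_0$ of $A$ is any distribution on $[-L,L]$, with $L>0$ fixed.

Define conditional expectation and posterior averaging by
$$(\mathsf Ew)(\alpha)=\sum_y w(y)f(y\mid\alpha,\theta),\qquad (\Pi\mu)(y)=\int\mu(\alpha)\,\pi_{\rm post}(\alpha\mid y,\theta)\,d\alpha .$$
The posterior predictive matrix acts on functions of $y$ as $Q=\Pi\mathsf E$. It is diagonalizable with eigenvalues in $[0,1]$ (DW, Lemma 1), so any function on $[0,1]$ can be applied to it. Except in Section 6.2, everything is evaluated at $\theta=\theta_0$.

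A *residual function* is a function $R:[0,1]\to\mathbb R$ with $R(0)=1$. It defines a correction in each of the following examples.

**Example 1 (Treatment effect of never-treated units).** Let $X_t=0$ for all $t$, and let $\theta_0\neq0$. As in DW's discussion of average effects, $\theta_0$ is treated as known; in practice it comes from other units. The target is the mean of
$$\mu(A)=\Phi(A+\theta_0)-\Phi(A).$$
The estimating function is $w_R=h(Q)\Pi\mu$, where $h(\lambda)=(1-R(\lambda))/\lambda$. The value $h(0)$ plays no role. The worst-case bias is
$$\mathcal B^\mu(R)=\sup_{\pi_0}\big|\mathbb E[w_R(Y)-\mu(A)]\big|.$$
DW's $w^{(q)}$ corresponds to $R=(1-\lambda)^{q+1}$, and we write $\mathcal B_q^\mu$ for its bias.

**Example 2 (Score at a zero slope).** Let $T$ be even, $X_t=\mathbb 1(t>T/2)$ and $\theta_0=0$. The outcome is the pair of success counts in the two halves, as in DW's running example. Let $s=\nabla_\theta\log\int f(y\mid\alpha,\theta)\,d\Phi(\alpha)$ be the integrated score, and put
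$$s_R=R(Q)s,\qquad \mathcal B^s(R)=\sup_{\pi_0}\big|\mathbb E[s_R(Y)]\big|.$$
DW's $s^{(q)}$ corresponds to $R=(1-\lambda)^q$, and we write $\mathcal B^s_q$ for its bias.

In both examples, $q=\infty$ means $R=\mathbb 1(\lambda=0)$. Limits are taken as $T\to\infty$, and inequalities hold for all sufficiently large $T$. Positive constants $c,C$ may depend on $L$ and $\theta_0$ and may change from line to line.

## 3 Main idea behind the bounds

Put $x=2\Phi(\alpha)-1$. The interval $[-L,L]$ becomes $[-x_L,x_L]$, where $x_L=\cos\varphi_L$ and $\varphi_L\in(0,\pi/2)$. Let $g^\mu(x)=\mu(\alpha)$ and $g^s(x)=\alpha$. Let $P_k$ be the Legendre polynomials, and write $g_k=\frac12\int_{-1}^1gP_k\,dx$.

**Lemma 1.** *Let*
$$\lambda_k=\frac{T!\,(T+1)!}{(T-k)!\,(T+k+1)!}\quad(k\le T),\qquad \lambda_k=0\quad(k>T),$$
*and define*
$$B(x)=\sum_{k\ge0}(2k+1)\,g_k\,H(\lambda_k)\,P_k(x).\tag{1}$$
*In Example 1, $\mu-\mathsf Ew_R=B$ with $g=g^\mu$ and $H=R$. In Example 2, $\mathsf Es_R=B/2$ with $g=g^s$ and $H=\lambda R$.*

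The worst-case bias is thus $\max_{|x|\le x_L}|B(x)|$, up to the factor $1/2$. Two informal observations guide the proofs.

First, $\lambda_k\approx e^{-k^2/T}$. For large $q$, the factor $(1-\lambda_k)^q$ switches from zero to one near $k=\sqrt{T\log q}$, over a range of width $\sqrt{T/\log q}$. Both target functions are singular at $x=\pm1$, so their coefficients decay only polynomially. The bias at interior points is small because of cancellation, and cancellation requires a gradual switch. More iterations make the switch sharper.

Second, any function of $\lambda=e^{-\tau}$ is periodic in $\tau$ with period $2\pi i$, whereas the coefficients $g_k$, continued to complex $k$, have a branch point. A very small bias would make these two properties incompatible. This gives a lower bound that does not depend on the form of $R$.

## 4 Bias of the iterated correction

**Theorem 1.** *Consider Examples 1 and 2.*

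*(i) For $1\le q\le\sqrt T$, both $\mathcal B_q^\mu$ and $\mathcal B^s_q$ are at most $(Cq^2/T)^q$.*

*(ii) If $q/\sqrt T$ is bounded away from zero and infinity, both are $\exp(-\Theta(\sqrt T))$.*

*(iii) If $q/\sqrt T\to\infty$ and $\log q\le T/(\log T)^3$, then*
$$\log\mathcal B^\mu_q=-\Big(\frac{\pi\varphi_L}{4}+o(1)\Big)\sqrt{\frac{T}{\log(q/\sqrt T)}},$$
*and the same formula holds for $\log(q\,\mathcal B_q^s)$.*

*(iv) $\mathcal B^\mu_\infty=T^{-7/2+o(1)}$ and $\mathcal B^s_\infty=0$.*

**Corollary 1.** *In Examples 1 and 2, respectively,*
$$\inf_{0\le q\le\infty}\mathcal B_q^\mu=\exp\big(-\Theta(\sqrt T)\big),\qquad 
\sup_{q\ge\sqrt T}\mathcal B_q^s=\exp\Big(-\big(\tfrac34+o(1)\big)(\pi^2\varphi_L^2T)^{1/3}\Big).$$

The infimum is attained in order at $q\asymp\sqrt T$, and the supremum at $\log q\asymp T^{1/3}$.

**Remark 1:** These are population biases. DW stop the iteration for average effects in order to control the variance. In Example 1, one should stop even with infinitely many units. Part (iv) also shows that the exponential rate of Beyhum et al. (2026) cannot hold without regularity conditions, even for bounded effects and a target that is analytic in $\alpha$.

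**Remark 2:** Exact functional differencing is available in Example 2, and the iteration converges to it. The rebound is therefore not caused by a failure of identification.

## 5 Alternative ways to implement the correction

**Theorem 2.** *Consider Examples 1 and 2. Let $0<\varepsilon\le1$ and $K=\sqrt{T\log(e/\varepsilon)}$. Suppose that the residual function $R$ extends analytically to the disc $|\lambda|\le\varepsilon$, and that $|R|\le e^K$ on this disc and on $[0,1]$. There are constants $c,C$, independent of $R$, $\varepsilon$ and $T$, such that $K\le cT$ implies*
$$\min\{\mathcal B^\mu(R),\mathcal B^s(R)\}\ge e^{-CK}.$$

The theorem covers DW's soft threshold $R=e^{-\lambda/\varepsilon}$ and ridge regularization, $R=2\varepsilon/(\lambda+2\varepsilon)$.

It also covers the class $\mathcal R_q$ of residual polynomials of degree at most $q$ with $|R|\le1$ on $[0,1]$. This class contains the DW iteration and its Chebyshev accelerations. Bernstein's inequality for polynomials gives $|R(\lambda)|\le\exp(2q\sqrt{|\lambda|})$ for complex $\lambda$. Taking $\varepsilon=\min\{1,T/(4q^2)\}$, we obtain
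$$\min\{\mathcal B^\mu(R),\mathcal B^s(R)\}\ge\exp\Big(-C\sqrt{T\log(2+q/\sqrt T)}\Big),\qquad R\in\mathcal R_q,\quad 1\le q\le e^{cT}.\tag{2}$$

**Theorem 3.** *For $T^5\le q\le e^T$ there is an $R\in\mathcal R_q$ for which both $\mathcal B^\mu(R)$ and $\mathcal B^s(R)$ are at most $\exp(-c\sqrt{T\log q})$. In Example 1, uniformly in $|\alpha|\le L$,*
$$\operatorname{Var}(w_R\mid A=\alpha)=\frac{\mu'(\alpha)^2\,\Phi(\alpha)(1-\Phi(\alpha))}{T\,\Phi'(\alpha)^2}+O(T^{-2}).$$

The leading term is the Cramér–Rao bound, so the smaller bias has no first-order cost in variance. Combining Theorem 3 with (2) gives the following.

**Corollary 2.** *For $T^5\le q\le e^{cT}$, the minimum over $\mathcal R_q$ of either $\mathcal B^\mu(R)$ or $\mathcal B^s(R)$ is $\exp(-\Theta(\sqrt{T\log q}))$.*

In Example 1, the factor $\sqrt{\log q}$ thus multiplies the exponent of the best polynomial, while it divides the exponent of the DW iteration.

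**Remark 3:** A bound on the size of $R$ is needed in (2). A residual polynomial of degree $T+1$ can take any values at $\lambda_0,\dots,\lambda_T$, including those of Theorem 3 with $q=e^T$. Such a polynomial has bias at most $e^{-cT}$, and Theorem 2 forces it to be very large between the eigenvalues.

## 6 Some further remarks

### 6.1 Required panel length

Suppose that there are $n$ units in Example 1 and that we want a worst-case bias of at most $n^{-1/2}$. The DW iteration with the best $q$ needs $T$ of order $(\log n)^2$, and this order suffices. With $q=\infty$ it needs $T\ge n^{1/7+o(1)}$. For the correction of Theorem 3 with $q=e^T$, a $T$ of order $\log n$ suffices.

### 6.2 The pseudo-true value

The lower bounds for the score carry over to the parameter.

**Lemma 2.** *In Example 2, for every finite $q$ there is a distribution $\pi_0$ on $[-L,L]$ under which every solution $\theta_*$ of $\mathbb E[s^{(q)}(Y,\theta_*)]=0$ satisfies $|\theta_*|\ge\mathcal B^s_q/(T^C(q+1))$.*

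The worst-case asymptotic bias of the estimator is therefore at least $\exp(-C\sqrt T)$ when $q$ is polynomial in $T$, and at least $\exp(-CT^{1/3})$ when $\log q\asymp T^{1/3}$. We do not prove upper bounds for $\theta_*$.

### 6.3 Scope

The proofs use the exact spectrum in Lemma 1, and hence the standard normal prior and a constant success probability over time. Example 1 holds for every $\theta_0\ne0$. Example 2 is more special. Its factor $1/2$ is the time average of $X_t$, so centering the regressor removes this particular bias. It shows what cannot be guaranteed uniformly over slopes and designs, but it leaves open the rate for the score at a given non-zero slope.

## 7 Conclusions

In the two probit examples, repeating the DW correction helps up to about $\sqrt T$ iterations and then increases the bias. A better polynomial of the same matrix avoids the increase, and for $T^5\le q\le e^{cT}$ we have found the best order of the exponent among bounded polynomials of degree $q$. Whether the same rates hold for other priors and for units with a time-varying index remains open.

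## Appendix A. Proofs

**Proof of Lemma 1.** In both examples the data are $T$ Bernoulli trials with success probability $u=\Phi(\alpha)$, which is uniform under the prior. Hence $M=\mathsf E\Pi$ is the Bernstein–Durrmeyer operator. It is self-adjoint in $L^2$ and satisfies $MP_k=\lambda_kP_k$ (Derriennic 1981). Also $\mathsf Eh(Q)=h(M)\mathsf E$ for any function $h$. This gives $\mathsf Ew_R=h(M)M\mu=\mu-R(M)\mu$.

In Example 2, let $S$ be the total count and $S_1$ the count in the second half. Then
$$\partial_\theta\log f=\frac{(S_1-Tu/2)\,\Phi'(\alpha)}{u(1-u)}.$$
The posterior depends only on $S$, and $\mathbb E[S_1\mid S,A]=S/2$. So $\mathbb E[s\mid S]$ is half the posterior mean of $\partial_\alpha\log f$. By integration by parts, this is half the posterior mean of $\alpha$. Thus $\mathsf Es=\frac12Mg^s$. ∎

### A.1 Preliminaries

We use the following formulas for the Legendre functions $P_{\nu-1/2}$ and $\mathcal Q_k$ of the first and second kind (Erdélyi et al. 1953, Chapter 3):
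$$P_{\nu-1/2}(\cos\varphi)=\frac1\pi\int_{-\varphi}^{\varphi}\frac{e^{i\nu s}\,ds}{\sqrt{2\cos s-2\cos\varphi}},\tag{A1}$$
$$\mathcal Q_k(\cosh r)=\frac12\int_{-1}^1\frac{P_k(x)\,dx}{\cosh r-x}=\int_r^\infty\frac{e^{-(k+1/2)s}\,ds}{\sqrt{2\cosh s-2\cosh r}},\tag{A2}$$
$$P_{\nu-1/2}(\cos\varphi)\sim(2\pi\nu\sin\varphi)^{-1/2}e^{-i(\nu\varphi-\pi/4)}\quad\text{as }\operatorname{Im}\nu\to+\infty,\ \operatorname{Re}\nu>0.\tag{A3}$$
The last is uniform for $\varphi$ in compact subsets of $(0,\pi)$.

We also use the *two-constants theorem* (Ransford 1995, Section 4.3). If an analytic function is bounded by $b$ on a domain and by $b'\le b$ on a segment or disc inside it, then it is bounded by $b'^{\,\vartheta}b^{1-\vartheta}$ on any given compact subset. The exponent $\vartheta>0$ depends only on the geometry and is invariant under scaling.

The function $g^s$ is odd. Split $g^\mu$ into its odd and even parts. The maximum of $|B|$ over $[-x_L,x_L]$ is at least that of either part and at most their sum. From now on, therefore, $g$ is one of these three functions, $g(-x)=\sigma g(x)$ with $\sigma=\pm1$, and sums run over $k$ with $(-1)^k=\sigma$. Put $a=0$ for $g^s$ and $a=1$ otherwise.

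**Lemma 3.** *There are entire functions $\gamma,\gamma_+,\gamma_-$, with $\gamma$ real on the real line, and a real, regularly varying function $D$ with $|D(y)|=y^{-2-2a+o(1)}$, such that the following hold.*

*(i) $g_k=\gamma(k+\frac12)+O(e^{-ck})$.*

*(ii) $\gamma(\nu)\sim(\nu/|\nu|)^{-2-2a}D(|\nu|)$ as $\nu\to\infty$ in $|\arg\nu|\le\pi/8$. The same holds for $\gamma_\pm$ in $-\pi/8\le\pm\arg\nu\le5\pi/8$. In $|\arg\nu|\le\pi/8$ we have $\gamma_\pm-\gamma=O(e^{-c|\nu|})$.*

*(iii) $|\gamma_+(iy)-\gamma_-(-iy)|=y^{-2-2a+o(1)}$ as $y\to+\infty$.*

**Proof.** For large $z$ with $\operatorname{Re}z>0$, we have $1-\Phi(z)=\Phi'(z)z^{-1}(1+O(z^{-2}))$. Hence $\ell=-\log(1-\Phi(z))$ has an analytic inverse $z=G(\ell)\sim\sqrt{2\ell}$ for large $\ell$ with $|\arg\ell|<\pi/2$. With $\ell=-\log((1-x)/2)$, we have near $x=1$
$$g(x)=\text{analytic function}+e^{-a\ell}\Lambda(\ell).$$
For $g^s$, $\Lambda=G$. For the parts of $g^\mu$, the relation $e^\ell\Phi(\pm\theta_0-G)\sim e^{\pm\theta_0G-\theta_0^2/2}$ shows that $\Lambda$ is asymptotic to a non-zero real multiple of $e^{|\theta_0|G}$.

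Cauchy's estimates on discs of radius proportional to $\ell$ allow us to differentiate these relations. It follows that $\Lambda'$ and $\Lambda''$ are real and non-zero for large real $\ell$, and that
$$\Lambda'(\ell+\zeta)\sim\Lambda'(\ell),\qquad\Lambda''(\ell+\zeta)\sim\Lambda''(\ell)$$
uniformly for bounded complex $\zeta$. In particular, each has modulus $e^{o(\ell)}$ and changes by a factor of at most $Ce^{|y|/4}$ between large real arguments a distance $|y|$ apart. This justifies the uses of dominated convergence below.

The function $g$ is analytic in a neighborhood of $[-1,1]$ cut along the real half-lines $|x|\ge1$. For small $s_0>0$, Cauchy's formula gives
$$g(x)=g^{\rm reg}(x)+\int_1^{\cosh s_0}\rho(t)\Big[\frac1{t-x}+\frac\sigma{t+x}\Big]dt,\tag{A4}$$
where $g^{\rm reg}$ is analytic near $[-1,1]$ and
$$\rho(t)=(-1)^ae^{-al}\,\frac{\Lambda(l+i\pi)-\Lambda(l-i\pi)}{2\pi i}\sim(-1)^ae^{-al}\Lambda'(l),\qquad l=-\log\frac{t-1}2 .$$
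We take $s_0$ small enough that $\rho$ has constant sign. The coefficients of $g^{\rm reg}$ decay geometrically, so (A2) gives (i) with
$$\gamma(\nu)=\int_0^{s_0}e^{-\nu s}\,s\,S(s)\,ds,\qquad S(s)=2\int_0^1\rho(\cosh s\xi)\,\frac{\sinh s\xi}{\sqrt{2\cosh s-2\cosh s\xi}}\,d\xi.$$

The last fraction continues to an even analytic function of $s$. It is positive for imaginary $s$ and tends to $\xi/\sqrt{1-\xi^2}$ as $s\to0$. Using $l=-2\log\sinh(s\xi/2)$, we continue $S$ to $|s|\le s_0$, $|\arg s|\le\pi/2$. There it is asymptotic, as $s\to0$, to a non-zero real multiple of $s^{2a}\Lambda'(-2\log|s|)$.

Define $\gamma_\pm$ by the same integral along the segment from $0$ to $s_0e^{\mp i\pi/4}$. In the stated sectors $|\arg(\nu s)|\le3\pi/8$. Rescaling $s$ by $|\nu|$ gives the asymptotics in (ii), with $D(y)$ a multiple of $y^{-2-2a}\Lambda'(2\log y)$. The difference $\gamma_\pm-\gamma$ is an integral over an arc of $|s|=s_0$, and is exponentially small.

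For (iii), rotate the two segments onto the imaginary axis:
$$\gamma_+(iy)-\gamma_-(-iy)=-\int_0^{s_0}e^{-yr}\,r\,[S(-ir)-S(ir)]\,dr+O(e^{-cy}).$$
At $s=\mp ir$ we have $l=l'\pm i\pi$, where $l'=-2\log\sin(r\xi/2)$. The two values of $\rho$ differ by
$$e^{-al'}\,\frac{\Lambda(l'+2\pi i)-2\Lambda(l')+\Lambda(l'-2\pi i)}{2\pi i}\sim2\pi i\,e^{-al'}\Lambda''(l').$$
The same rescaling shows that the difference in (iii) is asymptotic to a non-zero multiple of $y^{-2-2a}\Lambda''(2\log y)$. ∎

We next continue the eigenvalues to complex indices. We have $\lambda_k=\lambda(k+\frac12)$, where
$$\lambda(\nu)=e^{-\tau(\nu)}=\prod_{m>T}\Big(1-\frac{\nu^2-1/4}{m(m+1)}\Big).$$
This function is even. For $|\nu|\le T/2$,
$$\tau(\nu)=\frac{\nu^2-1/4}{T+1}\Big(1+O\Big(\frac{1+|\nu|^2}{T^2}\Big)\Big),\qquad \tau'(\nu)=\frac{2\nu}{T+1}\Big(1+O\Big(\frac{1+|\nu|^2}{T^2}\Big)\Big).\tag{A5}$$
Moreover $\tau'(\nu)=\sum_{m>T}[(m+\frac12-\nu)^{-1}-(m+\frac12+\nu)^{-1}]$, so $\operatorname{Im}\tau'\ge0$ when $\operatorname{Im}\nu\ge0$. For all $k$ we have $\lambda_k\le e^{-k(k+1)/(T+1)}$, and for $k\le T$ we have $\lambda_k-\lambda_{k+1}=\lambda_k(2k+2)/(T+k+2)$.

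Fix a small $c_1>0$ and put $\nu_1=\lfloor c_1T\rfloor$. For an integer $1\le\nu_0\le\nu_1/2$, let
$$\mathcal S(\nu_0)=\{\nu:\ |\arg(\nu-\nu_0)|\le\pi/8,\ \operatorname{Re}\nu\le\nu_1\}.$$
On this triangle, $|\arg\tau|\le\pi/3$ and $|\tau|\asymp|\nu|^2/T$. Define
$$W(\nu,\varphi)=\frac\pi2\,\frac{P_{\nu-1/2}(-\cos\varphi)+\sigma P_{\nu-1/2}(\cos\varphi)}{\sin\pi(\nu-\frac12)}.$$
Its residue at $\nu=k+\frac12$ is $P_k(\cos\varphi)$ if $(-1)^k=\sigma$, and zero otherwise. Let $\varphi$ be near a compact subset of $(0,\pi)$, and let $\nu$ be bounded away from the half-integers. Then (A1) gives
$$|W(\nu,\varphi)|\le C\exp\big\{-|\operatorname{Im}\nu|\min(\operatorname{Re}\varphi,\pi-\operatorname{Re}\varphi)+|\nu|\,|\operatorname{Im}\varphi|\big\}.\tag{A6}$$
Also $|P_k(\cos\varphi)|\le e^{k|\operatorname{Im}\varphi|}$. The next lemma is a Watson transformation.

**Lemma 4.** *Let $F$ be analytic on $\mathcal S(\nu_0)$. Suppose that $F(\nu)=F_\infty+O(e^{-c|\nu|})$ on the right edge and at the half-integers beyond it, where $|F_\infty|\le1$. Any compact subinterval of $(-1,1)$ has a complex neighborhood $\Omega$, independent of $T$, such that for $x=\cos\varphi\in\Omega$,*
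$$\sum_{k\ge\nu_0}(2k+1)\gamma(k+\tfrac12)F(k+\tfrac12)P_k(x)=\frac1{2\pi i}\int_\Gamma2\nu\,\gamma(\nu)F(\nu)W(\nu,\varphi)\,d\nu+O(e^{-cT}).$$
*Here $\Gamma$ is any path in $\mathcal S(\nu_0)$ from the upper corner to the lower corner that meets the real axis only at $\nu_0$. For complex $x$, the left side is defined by analytic continuation.*

**Proof.** For $F-F_\infty$, close the contour along the right edge and use the residue theorem. That edge and the remaining terms contribute $O(e^{-cT})$ if $\Omega$ is thin enough.

For the constant $F_\infty$, take $x$ real, insert a factor $e^{-\eta\nu}$, apply the residue theorem to the infinite sector, and let $\eta\downarrow0$. By (A6), the integral over the two infinite rays is analytic in $\Omega$, and its part beyond the corners is $O(e^{-cT})$. ∎

By Lemma 3(i), replacing $g_k$ in (1) with $\gamma(k+\frac12)$ changes $B$ by at most $C\sum_ke^{-ck}|H(\lambda_k)|$ on a thin $\Omega$. We call this change the *regular part*.

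### A.2 The iterated correction

**Proof of Theorem 1.** Take $H=\lambda^j(1-\lambda)^q$, with $j=1$ in Example 2. In Example 1 take $j=0$ and replace $q$ by $q+1$, which does not affect the estimates. The term $k=0$ vanishes.

For parts (i)–(iii), apply Lemma 4 with $\nu_0=1$ and $F=H\circ\lambda$. By parity we may take $\varphi\in[\varphi_L,\pi/2]$, so that $|W|\le Ce^{-\varphi_L|\operatorname{Im}\nu|}$. We use symmetric paths and describe their upper halves, starting from $\nu=1$. The lower halves give the conjugate contribution.

*Part (i).* On $\mathcal S(1)$ we have $|\lambda|\le1$ and $|1-\lambda|\le|\tau|\le C|\nu|^2/T$. Take $\Gamma$ along the slanted sides. The integral and the regular part are at most
$$C\int_0^\infty y\,(Cy^2/T)^qe^{-cy}\,dy\le(Cq^2/T)^q.$$
The error $O(e^{-cT})$ is smaller than this.

*Part (ii).* The lower bound is (2), whose proof does not use Theorem 1. For the upper bound, follow the slanted side to height $\eta\sqrt T$, with $\eta$ small. Then go horizontally to the right edge and up to the corner.

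On the first piece $|1-\lambda|\le1/2$. On the others $|W|\le Ce^{-\varphi_L\eta\sqrt T}$. Where $|\operatorname{Im}\tau|\le\pi/3$, we have $|1-\lambda|\le1$. Elsewhere (A5) gives $|\nu|\ge c\sqrt T/\eta$, and hence
$$|1-\lambda|^q\le\exp(qe^{-c/\eta^2})\le e^{\varphi_L\eta\sqrt T/2}$$
for small $\eta$. The integral is therefore $O(e^{-c\sqrt T})$. So is the regular part, as we see by splitting its sum at $k=\eta\sqrt T$.

*Part (iii).* Put
$$\omega=\frac{\varphi_L}2\sqrt{\frac T{\log(q/\sqrt T)}},\qquad\tau_*=\log(q/\omega).$$
Then $\omega=o(\sqrt T)$, $\omega/\log T\to\infty$ and $\tau_*\sim\log(q/\sqrt T)\to\infty$. In particular, powers of $T$ are $e^{o(\omega)}$. We must show that $\max|B|=q^{-j}e^{-(\pi/2+o(1))\omega}$.

Use the coordinate $\zeta=\tau(\nu)-\tau_*$ for $|\zeta|\le4$, and let $\nu_*>0$ correspond to $\zeta=0$. By (A5), uniformly in this disc, $\nu/\nu_*\to1$ and $\varphi_L\,d\nu/d\zeta\sim\omega$. Since $q\lambda=\omega e^{-\zeta}$,
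$$\psi_T(\zeta):=\omega^{-1}\big[q\log(1-\lambda)+i\varphi_L(\nu-\nu_*)\big]\longrightarrow\psi(\zeta):=-e^{-\zeta}+i\zeta$$
uniformly.

The limit has a nondegenerate saddle point at $i\pi/2$. On the segment $\zeta=i\pi/2+(1+i)\xi$, $|\xi|\le1$,
$$\operatorname{Re}\psi=-\pi/2+e^{-\xi}\sin\xi-\xi\le-\pi/2-c\xi^2.$$
At both endpoints $\operatorname{Re}\psi<-2.2$.

Choose the path as follows. Follow the slanted side, and then go horizontally in the $\nu$-plane to the left endpoint of this segment. Follow the segment. Then go horizontally to the right edge and up to the corner.

Before the segment, both $\operatorname{Re}\tau$ and $\operatorname{Im}\tau$ increase. So $e\omega/q\le|\lambda|\le1$ and $|\arg\lambda|\le\pi/2-1$ there. Since $|\lambda|\le(100/q)e^{q|\lambda|/100}$,
$$|H|\le Cq^{-j}\exp\{-q|\lambda|(\sin1-0.01-|\lambda|/2)\}\le Cq^{-j}e^{-2.2\omega}.$$
For the last step, the exponent is convex in $|\lambda|$, so it suffices to check the two extreme values.

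After the segment, $|\lambda|\le\omega/(eq)$. Hence $|H|\le(\omega/q)^je^{\omega/e}$, while $|W|\le e^{-(\pi/2+1+o(1))\omega}$. Both outer pieces therefore contribute $O(q^{-j}e^{-2\omega})$.

The same bound holds for the regular part. Its terms with $q\lambda_k\ge3\omega$ have $H(\lambda_k)\le Cq^{-j}e^{-2\omega}$. The other terms have $\lambda_k<3\omega/q$ and $k\ge\sqrt T$. Finally, the segment contributes at most $q^{-j}e^{-(\pi/2+o(1))\omega}$. This proves the upper bound.

For the lower bound, take $\varphi=\varphi_L+t/\nu_*$ with $0\le t\le2\pi$. By (A3), near the segment $W$ is asymptotic to a non-zero constant times $\nu^{-1/2}e^{i\nu\varphi}$. By Lemma 3(ii), the integrand in the $\zeta$-coordinate is
$$C_T\,e^{it}\,e^{-j\zeta}\,e^{\omega\psi_T(\zeta)}(1+o(1)),\qquad |C_T|=q^{-j}e^{o(\omega)},$$
uniformly in $t$, where $C_T$ does not depend on $t$.

The function $\psi_T$ has a saddle point $\zeta_T\to i\pi/2$. Translate the segment so that it passes through $\zeta_T$. The two connecting pieces are negligible. On the translated segment, $\operatorname{Re}(\psi_T(\zeta)-\psi_T(\zeta_T))\le-c|\zeta-\zeta_T|^2$. Laplace's method now shows that the upper half of the path contributes
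$$C_T'\,e^{it}(1+o(1)),\qquad|C_T'|=q^{-j}e^{-(\pi/2+o(1))\omega},$$
with $C_T'$ independent of $t$. Adding the conjugate contribution and choosing $t$ to make $C_T'e^{it}$ real proves the lower bound.

*Part (iv).* In Example 2, $H=0$. In Example 1, $B$ is the remainder of the Legendre series of $g$ after degree $T$. We use (A4) and Christoffel's formula,
$$\frac1{t-x}-\sum_{k=0}^T(2k+1)\mathcal Q_k(t)P_k(x)=(T+1)\frac{P_{T+1}(x)\mathcal Q_T(t)-P_T(x)\mathcal Q_{T+1}(t)}{t-x},$$
in which the sum includes both parities. By Lemma 3, $\int|\rho|\mathcal Q_T=T^{-4+o(1)}$. Also $|P_T(x)|\le CT^{-1/2}$ for $|x|\le x_L$, and $g^{\rm reg}$ contributes $O(e^{-cT})$. This gives the upper bound.

For the lower bound, take the even part at $x=0$. Exactly one of $P_T(0)$ and $P_{T+1}(0)$ is non-zero, its modulus is of order $T^{-1/2}$, and $\rho$ has constant sign. ∎

**Proof of Corollary 1.** For the score, (1) gives $\mathcal B_q^s\le T^C/q$, which handles $\log q>T/(\log T)^3$. For the remaining $q\ge\sqrt T$, use Theorem 1(ii) and (iii). The minimum over $y>0$ of $y+(\pi\varphi_L/4)\sqrt{T/y}$ is $\frac34(\pi^2\varphi_L^2T)^{1/3}$, which gives the result.

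For the treatment effect, the upper bound is Theorem 1(ii). For the lower bound, consider any sequence of values of $q$ and pass to a subsequence. Inequality (2) and Theorem 1(iii) and (iv) cover every case except finite $q$ with $\log q>T/(\log T)^3$.

In that case take the odd part and put $b_k=g_k(1-\lambda_k)^{q+1}$. Let $k_*$ be the first odd $k$ with $q\lambda_k\le T^{1/3}$, and let $d=\lceil T^{2/5}\rceil$. Then $T/(\log T)^2\le k_*\le T+2$ and $|b_{k_*}|\ge e^{-3T^{1/3}}$. For odd $k$ between $k_*-4d$ and $k_*$, the formula for successive eigenvalues gives $q(\lambda_{k-2}-\lambda_k)\ge T^{1/4}$. With Lemma 3, this yields
$$|b_{k_*-2i}|\le2e^{-iT^{1/4}}|b_{k_*}|,\qquad1\le i\le2d.$$

Let $p(x)=\prod_{i=1}^d(x^2-r_i)$ be the monic Chebyshev polynomial in $x^2$ for the interval $[x_L^2,1]$. Then $|p|\le1$ on $[-1,1]$, and $|p|\le2\cdot4^{-d}(1-x_L^2)^d$ for $x_L\le|x|\le1$. Write
$$pP_{k_*-2d}=\sum_{i=0}^{2d}\beta_iP_{k_*-2i}.$$
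In the expansion of $(x^2-r_i)P_k$, the coefficient of $P_{k+2}$ lies in $[\frac14,\frac14+C/k]$. The other two coefficients have modulus at most one. Hence $\beta_0\ge4^{-d}$ and $|\beta_i|\le(Cd)^i4^{-d}$. It follows that
$$\Big|\int_{-1}^1B\,p\,P_{k_*-2d}\,dx\Big|=2\Big|\sum_i\beta_ib_{k_*-2i}\Big|\ge4^{-d}e^{-3T^{1/3}}.$$
Since $\|B\|_2\le\|g\|_2$, the region $|x|\ge x_L$ contributes a negligible fraction of this amount. Therefore $\max_{|x|\le x_L}|B|\ge e^{-CT^{2/5}}$. ∎

### A.3 Alternative corrections

**Proof of Theorem 2.** Take $g$ odd and $H=\lambda^jR$, with $j=0$ in Example 1 and $j=1$ in Example 2. Write $H(\lambda)=\sum_rh_r\lambda^r$ near zero. Then $h_j=1$ and $|h_r|\le e^K\varepsilon^{-r}$.

We choose a small angle $\varphi_0<\varphi_L$, then a large constant $A_0\ge1/\varphi_0$, and put $N=\lceil A_0K\rceil$. Thus $K\le\varphi_0N$ and $\log(1/\varepsilon)\le N^2/(A_0^2T)$. The constant in the hypothesis $K\le cT$ is chosen last, so $N/T$ is as small as we wish. Since $N\ge\sqrt T$, powers of $T$ are $e^{o(N)}$. In Steps 2–4, the constants in the exponents do not depend on $\varphi_0$ or $A_0$.

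Suppose that $|B|\le e^{-A_1N}$ on $[-x_L,x_L]$, for a large constant $A_1$. We derive a contradiction.

*Step 1: enlarging the interval.* On $\mathcal S(N)$ we have $|\lambda|<\varepsilon$, and
$$|H(\lambda)-H(0)|\le2e^K|\lambda|/\varepsilon.$$
So Lemma 4 applies with $\nu_0=N$. Bounding the terms with $k<N$ and the regular part directly, we obtain $|B|\le e^{CN}$ on a fixed complex neighborhood of $[-\cos\varphi_0,\cos\varphi_0]$. For $A_1$ large, the two-constants theorem gives $|B|\le e^{-N}$ on this interval.

*Step 2: an even approximation.* Define
$$E(\nu)=\int_0^{\varphi_0}B(\cos\varphi)P_{\nu-1/2}(\cos\varphi)\sin\varphi\,d\varphi.$$
By (A1), $E$ is even and entire. Since $\|B\|_2\le e^K\|g\|_2$,
$$|E(\nu)|\le e^{C\varphi_0N}\qquad\text{for }|\nu|\le10N.$$
For odd $k$, Step 1 gives
$$g_kH(\lambda_k)=\int_0^1BP_k\,dx=E(k+\tfrac12)+O(e^{-N}).$$

Consider $E-\gamma\,H\circ\lambda$ on the disc $|\nu-4N|\le N$. It is analytic and bounded by $e^{C\varphi_0N}$. By Lemma 3(i), it is at most $e^{-cN}$ at the points $k+\frac12$ of the disc with $k$ odd. Interpolate it at the $p=\lfloor\eta N\rfloor$ such points nearest to $4N$, and let $\mathcal D=\{|\nu-4N|\le\eta N\}$.

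On $\mathcal D$, Lagrange's formula bounds the interpolating polynomial by $C^pe^{-cN}$. Hermite's formula bounds the remainder by $C(4\eta)^pe^{C\varphi_0N}$. Choose $\eta$ small and then $\varphi_0$ small. With Lemma 3(ii), we obtain
$$|E-\gamma_\pm H\circ\lambda|\le e^{-cN}\qquad\text{on }\mathcal D.\tag{A7}$$

*Step 3: periodicity bounds the Taylor coefficients.* Let
$$\mathcal U=\{N<|\nu|<10N,\ -\pi/8<\arg\nu<5\pi/8\}.$$
By Lemma 3(ii), $v=E/\gamma_+$ is analytic on $\mathcal U$ and bounded by $e^{C\varphi_0N}$. Regard $v$ locally as a function of $\tau$, and put
$$v_r(\tau)=\frac1{2\pi}\int_0^{2\pi}v(\tau+it)\,e^{r(\tau+it)}\,dt.$$
The shift by $it$ moves $\nu$ by $O(T/N)=O(N/A_0^2)$. For large $A_0$, therefore, $v_r$ is defined and analytic on fixed, slightly smaller versions of $\mathcal U$ and $\mathcal D$.

On $\mathcal D$, the same average applied to $H(e^{-\tau})$ equals $h_r$ exactly. So (A7) gives $|v_r-h_r|\le e^{-cN+CrN^2/T}$ on the smaller disc. On the smaller version of $\mathcal U$, we have $|v_r-h_r|\le e^{C\varphi_0N+CrN^2/T}$. For small $\varphi_0$, the two-constants theorem gives
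$$|v_r-h_r|\le e^{-cN+CrN^2/T}\qquad\text{at }\nu=9iN.$$
At this point $\tau=-\tau_1$ is real, with $\tau_1$ close to $81N^2/T$, and $|v_r|\le e^{C\varphi_0N-r\tau_1}$. Hence
$$|h_r|e^{r\tau_1}\le e^{C\varphi_0N}+e^{-cN+CrN^2/T}.$$

Choose $\delta>0$ so that the last term is at most one for $r\le m:=\lfloor\delta T/N\rfloor$. This choice does not depend on $\varphi_0$, and $m\ge1$ because $N/T$ is small. Put
$$H_m(\nu)=\sum_{r\le m}h_re^{-r\tau(\nu)}.$$
This function is even. Since $|\tau|\le\tau_1$ for $|\nu|\le8N$,
$$|H_m(\nu)|\le e^{C\varphi_0N}\qquad\text{for }|\nu|\le8N.\tag{A8}$$
On $\mathcal D$ we have $|\lambda|/\varepsilon\le e^{-N^2/T}$, and so
$$|H\circ\lambda-H_m|\le2e^{K-(m+1)N^2/T}\le e^{-\delta N/2}$$
once $\varphi_0$ is small. Thus (A7) holds with $H_m$ in place of $H\circ\lambda$, with a smaller $c$ that is still independent of $\varphi_0$.

*Step 4: the branch point.* The function $E-\gamma_+H_m$ is at most $e^{-cN}$ on $\mathcal D$ and at most $e^{C\varphi_0N}$ on $\mathcal U\cap\{|\nu|<8N\}$. For small $\varphi_0$, the two-constants theorem bounds it by $e^{-cN}$ at $\nu=iy$, for $2N\le y\le3N$. In the same way, $|E-\gamma_-H_m|\le e^{-cN}$ at $\nu=-iy$. Since $E$ and $H_m$ are even,
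$$|\gamma_+(iy)-\gamma_-(-iy)|\,|H_m(iy)|\le2e^{-cN}.$$
By Lemma 3(iii), $|H_m|\le e^{-cN}$ on this segment.

By (A8) and a last application of the two-constants theorem, $|H_m|\le e^{-cN}$ for $|\nu|\le N$, if $\varphi_0$ is small enough. For large $A_0$, the image of this disc under $\tau$ contains the segment $[0,2\pi i]$. The average of $H_me^{j\tau}$ over that segment is $h_j=1$. This is the contradiction. ∎

**Proof of Theorem 3.** For a small $\delta>0$, let $K=\lfloor\delta\sqrt{T\log q}\rfloor$ and
$$\chi(\nu)=\frac1{\sqrt{\pi K}}\int_{-\infty}^{K/2}e^{-(\nu-t)^2/K}\,dt.$$
Put $\Delta=\lambda_K/T$ and $p=\lceil T^2/\Delta^2\rceil$, and define
$$R(\lambda)=1-\sum_{k=0}^K\chi(k+\tfrac12)\,\frac\lambda{\lambda_k}\,\big(1-(\lambda-\lambda_k)^2\big)^p,$$
where the sum includes both parities. By (A5), $\lambda_K\ge q^{-2\delta^2}$. So the degree is at most $3T^4q^{4\delta^2}\le q$.

Each $\lambda_k$ with $k\le K$ is at distance at least $\Delta$ from the other eigenvalues. The $k$-th term is non-negative on $[0,1]$. It is at most $1+1/(2T)$ within distance $\Delta/2$ of $\lambda_k$, and at most $qe^{-T^2/4}$ elsewhere. Hence $R\in\mathcal R_q$, and
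$$R(\lambda_k)=1-\chi(k+\tfrac12)\,\mathbb 1(k\le K)+O(e^{-T^2/5}),\tag{A9}$$
with no error for $k>T$.

The Gaussian tail bound gives
$$|\chi(\nu)|\le e^{[(\operatorname{Im}\nu)^2-(\operatorname{Re}\nu-K/2)_+^2]/K},\qquad|1-\chi(\nu)|\le e^{[(\operatorname{Im}\nu)^2-(K/2-\operatorname{Re}\nu)_+^2]/K}.$$
On a thin neighborhood $\Omega$ of $[-x_L,x_L]$, we may therefore replace $H(\lambda_k)$ in (1) by $F(k+\frac12)$, where $F=\lambda^j(1-\chi)$ and $j$ is as before. The error is $O(e^{-cK})$. The term $k=0$ and the regular part are also $O(e^{-cK})$.

Apply Lemma 4 with $\nu_0=1$. Let $\Gamma$ follow rays of slope $\pm\min(\varphi_L/4,1/10)$ to the right edge, and then go to the corners. We bound the integrand in three ranges.

- Where $\operatorname{Re}\nu\le K/4$, we have $|F|\le e^{-cK}$.
- Where $K/4\le\operatorname{Re}\nu\le K$, we have $|F|\le2e^{\varphi_L|\operatorname{Im}\nu|/4}$.
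- Where $\operatorname{Re}\nu\ge K$, we have $|F|\le2$.

By (A6), it follows that $B=O(e^{-cK})$ on a thin $\Omega$, which can be chosen independently of small $\delta$. This proves the bias bounds.

For the variance, $w_R$ is a function of the success count, and its mean $\bar w(u)=\mu-B$ is a polynomial in $u=\Phi(\alpha)$. Expanding $w_R$ in the orthogonal products $\prod_{t\in\mathcal T}(Y_t-u)$, $\mathcal T\subseteq\{1,\dots,T\}$, gives
$$\operatorname{Var}(w_R\mid u)=\sum_{i=1}^T\frac{(u(1-u))^i}{\binom Ti}\Big(\frac{\bar w^{(i)}(u)}{i!}\Big)^2.$$
Since $\bar w$ is bounded on $\Omega$, Cauchy's estimate bounds the $i$-th term by $(Ci/T)^i$. For small $\delta$, the terms with $2\le i\le K\le\delta T$ sum to $O(T^{-2})$. By (A9), the terms with $i>K$ sum to at most $C^Te^{-T^2/5}$. Finally, $\bar w'=d\mu/du+O(e^{-cK})$, so the term $i=1$ gives the stated expression. ∎

**Proof of Lemma 2.** Let $\pi_0$ be a point mass at a value $\alpha_0\in[-L,L]$ that attains $\mathcal B_q^s$, and write $f_0=f(\cdot\mid\alpha_0,0)$. Let $p_\theta$ be the vector of prior predictive probabilities, which has at most $T^2$ entries. The matrix $\bar Q_\theta$ with entries
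$$\frac{\int f(y\mid\alpha,\theta)f(\tilde y\mid\alpha,\theta)\,d\Phi(\alpha)}{\sqrt{p_\theta(y)p_\theta(\tilde y)}}$$
is symmetric and similar to $Q$. With products and quotients of vectors taken entrywise,
$$\Psi(\theta):=\mathbb E[s^{(q)}(Y,\theta)]=\big\langle f_0/\sqrt{p_\theta},\ (I-\bar Q_\theta)^q\sqrt{p_\theta}\,s(\cdot,\theta)\big\rangle.$$

Let $|\theta|\le T^{-2}$. We have $|\partial_\theta\log f|\le CT(1+|\alpha|)$ and $|\partial_\theta^2\log f|\le T$. Since $p_\theta(y)\ge e^{-CT}$, the posterior mean of $\alpha^2$ is at most $CT$. Hence $|s|\le CT^{3/2}$, which implies $p_\theta\asymp p_0$. By Cauchy–Schwarz and $f\le1$, both $|\partial_\theta s|$ and $\|\partial_\theta\bar Q_\theta\|$ are at most $T^C$. Also $f_0\le CTp_0$, because $|\partial_\alpha\log f|\le CT$ near $\alpha_0$.

Since $\|I-\bar Q_\theta\|\le1$, it follows that $|\Psi'(\theta)|\le T^C(q+1)$. Any root therefore satisfies
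$$|\theta_*|\ge\min\Big\{T^{-2},\ \frac{\mathcal B_q^s}{T^C(q+1)}\Big\}.$$
As $\mathcal B_q^s\le T^C$, enlarging $C$ gives the result. ∎
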